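# Which Privacy Noise Lets the Polyak Step Converge in Distributed Optimal Power Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The differentially private projected subgradient (DP-PS) algorithm of Ryu and Kim can be run with a Polyak step size that divides the exact dual gap by the squared norm of a noisy supergradient. We ask which noise distributions make this algorithm converge. For two zones and a broad class of densities, it converges on every convex instance if and only if the noise is invariant under the orthogonal maps of the dual space. The magnitude of the noise is irrelevant. When the zones draw their noise independently, only Gaussian noise qualifies. With Laplace noise, at every privacy level, there is a linear program on which the gap grows exponentially with probability 1. We also find the order of the condition number at which this failure begins. For $d$ messages with equal Laplace scales it is $d^2$, at every privacy level.

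## I. Introduction

In distributed optimal power flow (OPF), the zones of a grid solve local problems and exchange their tie-line variables. These messages can disclose local demand. Differential privacy (DP) [2] limits the disclosure by adding noise, and it has been combined with gradient methods that use prescribed step sizes (e.g., [3], [4]).

Ryu and Kim [1] proposed DP-PS, which adds Laplace noise to the supergradients of the Lagrangian dual. Their Rule 2 adapts the step size of Polyak [5]. It keeps the exact gap in the numerator and uses the same noisy vector in the direction and the denominator. They bound the limiting error by a quantity that grows with the target privacy level (TPL). They obtain exact convergence when the dual function is $\mu$-sharp and every noise vector has norm below $\mu/2$ [1, Prop. 1, Thm. 4]. For independent and identically distributed (i.i.d.) Laplace noise, the latter event has probability zero.

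Other analyses do not cover this rule. For example, (i) results on deterministic errors require the error to be smaller than the sharpness constant for exact convergence [6], [7]. (ii) Oberman and Prazeres [8] put the *expected* squared norm in the denominator, and they note that a version with the realized norm was used in [9] without a convergence proof. (iii) Stochastic Polyak methods take the value and the gradient from the same sampled function [10]. Their bias and their failures without interpolation are studied in [11]–[13]. (iv) For gradient clipping, symmetric noise keeps the mean direction aligned with the gradient [14]. We will see that symmetry is insufficient here.

In this paper we show that the shape of the noise decides whether Rule 2 always converges. Specifically, we answer the following questions:

- Can Rule 2 converge exactly under arbitrarily large noise? Yes, if the noise is isotropic, and sharpness is not needed (Theorem 1).
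- Does any other noise work on all instances? No regular noise does. In particular, the Laplace mechanism does not (Theorem 2 and Corollary 1).
- How ill-conditioned must an instance be for Laplace noise to fail? We give matching bounds that do not involve TPL (Theorem 3).

Sections II and III describe the model and the algorithm. Section IV states the results, Section V concludes, and the appendices contain the longer proofs. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_4=(\mathbb E\|X\|^4)^{1/4}$. We set $\log^\pm x=\max\{\pm\log x,0\}$. The letter $C$ denotes an absolute constant that may change from line to line.

## II. Distributed Optimal Power Flow

Each of $m$ consensus variables is held by the two zones at the ends of a tie line. Let $y=(y_z)_z\in\mathbb R^d$, with $d=2m$, collect these copies. Let $\Lambda\subset\mathbb R^d$ be the subspace in which the two entries of every consensus variable sum to zero, and let $P$ be the orthogonal projection onto it. Thus $\dim\Lambda=m$. One tie line contributes eight consensus variables in [1], and we assume $m\ge5$ throughout.

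The decomposed problem is

$$\min\ \sum_z f_z(x_z)\quad\text{s.t.}\quad (x_z,y_z)\in\mathcal F_z\ \ \forall z,\qquad Py=0,\tag{1}$$

where each $f_z$ is continuous and convex and each $\mathcal F_z$ is compact and convex. Its dual is

$$\max_{\lambda\in\Lambda}\ H(\lambda):=\sum_z\ \min_{(x_z,y_z)\in\mathcal F_z}\big\{f_z(x_z)+\langle\lambda_z,y_z\rangle\big\}.\tag{2}$$

An *instance* is a problem (1) whose dual has a nonempty set $\Lambda^\star$ of maximizers. Let $H^\star$ be the optimal value. The minimizers $y$ in (2) are supergradients of $H$, and $G$ denotes a bound on their norms.

**Definition 1.** An instance is *$\mu$-sharp*, with $0<\mu\le G$, if $H^\star-H(\lambda)\ge\mu\operatorname{dist}(\lambda,\Lambda^\star)$ for all $\lambda\in\Lambda$. Its *condition number* is $\kappa=G/\mu$.

## III. Differentially Private Control

Starting from $\lambda^1=0$, DP-PS with Rule 2 obtains $y^k$ from (2) at $\lambda^k$, draws noise $\xi^k$, and sets

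$$\lambda^{k+1}=\lambda^k+\delta_k\,\frac{P(y^k+\xi^k)}{\|y^k+\xi^k\|^2},\qquad \delta_k:=H^\star-H(\lambda^k).\tag{3}$$

In [1] the entries of $\xi^k$ are independent Laplace variables with scales $\Delta_i^k/\bar\epsilon$. Here $\Delta_i^k$ is a sensitivity and $1/\bar\epsilon$ is the TPL.

For a noise law and $y\in\mathbb R^d$, we define

$$v=y+\xi,\qquad V=\frac{v}{\|v\|^2},\qquad F(y)=\mathbb E V,\qquad N_j(y)=\mathbb E\|v\|^{-2j}.$$

We write $\mathbb E_k$ for expectation given everything that precedes the draw of $\xi^k$. At iteration $k$, $F$ and $N_j$ refer to the conditional law of $\xi^k$.

*1) Motivating Example (A Biased Step):* Unbiased noise need not give an unbiased direction. In the plane, let $y=(1,1)$ and let $\xi=(\pm1,0)$ with equal probabilities. Then $F(y)=(1/5,3/5)$. The vector $(2,-1)$ has a positive scalar product with $y$ and a negative one with $F(y)$. If the maximizer lies in that direction, the mean step moves away from it.

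*2) Classes of Noise:* We use two properties of a noise law.

**Definition 2.** A law is *isotropic* if it is invariant under every orthogonal map of $\mathbb R^d$ that fixes $\Lambda^\perp$ pointwise. It is *regular* if it has a density with $0<\rho(\xi)\le C_\rho(1+\|\xi\|)^{-d-1}$ for some $C_\rho$.

All nondegenerate Gaussian and product Laplace laws are regular.

## IV. Convergence of DP-PS

Let $D_k=\operatorname{dist}(\lambda^k,\Lambda^\star)$. Fix $\lambda^\star\in\Lambda^\star$ and put $p=\lambda^\star-\lambda^k$. Since $P$ is nonexpansive and $H$ is concave,

$$\mathbb E_k\|\lambda^{k+1}-\lambda^\star\|^2\le\|p\|^2-2\delta_k\langle p,F(y^k)\rangle+\delta_k^2N_1(y^k),\qquad \langle p,y^k\rangle\ge\delta_k.\tag{4}$$

**Lemma 1.** Suppose that for some $\gamma>0$ and all $k$,

$$\mathbb E_kD_{k+1}^2\le D_k^2-\gamma\delta_k^2.\tag{5}$$

Then $\delta_k\to0$ in mean square and with probability 1, and $\mathbb E\min_{k\le K}\delta_k\le D_1/\sqrt{\gamma K}$. On a $\mu$-sharp instance, $\mathbb ED_{K+1}^2\le(1-\gamma\mu^2)^KD_1^2$.

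*Proof:* Summing (5) gives $\gamma\sum_k\mathbb E\delta_k^2\le D_1^2$, which implies the first claims. For the last, use $\delta_k\ge\mu D_k$ in (5). ∎

### 1) Isotropic Noise

**Theorem 1.** Suppose that the conditional law of each $\xi^k$ is isotropic with a bounded density and that $N_1(y^k)\ge1/\Gamma$ for a constant $\Gamma$. Then, on every instance, (5) holds with

$$\gamma=\frac{1-4/m}{\Gamma},$$

and $\lambda^k$ converges to a maximizer with probability 1.

*Proof:* See Appendix A. ∎

For a fixed law we may take $1/\Gamma=\mathbb E(G+\|\xi\|)^{-2}$, so no moment condition is needed. For conditionally centered noise with $\mathbb E_k\|\xi^k\|^2\le\Sigma$, Jensen's inequality allows $\Gamma=G^2+\Sigma$. We then recover the classical noiseless rates with $G^2$ replaced by $(G^2+\Sigma)/(1-4/m)$. The proof adapts the divergence and superharmonicity argument that Brandwein and Strawderman [15] used for James–Stein estimators.

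### 2) Anisotropic Noise

We say that DP-PS *diverges* on an instance if, with probability 1,

$$\liminf_{k\to\infty}\frac{\log\delta_k}{k}>0\qquad\text{and}\qquad\sup_kH(\lambda^k)<H^\star.$$

In particular, even the best iterate stays away from optimality.

Our counterexamples have two zones. Take orthonormal $e,w\in\Lambda$, a vector $\bar y\in\Lambda^\perp$, and numbers $g>0$, $0<\eta\le\eta'\le1/2$, and $t\ge2$. Let $\mathcal Y$ consist of the four vectors

$$y^+=\bar y-g(w+\eta e),\qquad y^-=\bar y+g(w+\eta'e),\qquad \bar y\pm tgw.$$

Zone $z$ chooses $x_z=y_z$ in the convex hull of the $z$th blocks of these vectors, at cost $\langle e_z,x_z\rangle$. For $\lambda\in\Lambda$ and $y\in\mathcal Y$, both zones have

$$\langle\lambda_z+e_z,y_z-\bar y_z\rangle=\tfrac12\langle\lambda+e,y-\bar y\rangle.$$

They therefore rank the four vectors in the same order, and

$$H(\lambda)=-g\max\{u+\eta s,\ -u-\eta's,\ t|u|\},\qquad s=1+\langle e,\lambda\rangle,\quad u=\langle w,\lambda\rangle.\tag{6}$$

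The maximum in (6) is at least $2|u|$ and at least $\eta|s|-|u|$. Hence $H^\star=0$, $\Lambda^\star=\{s=u=0\}$, and the instance is $(g\eta/2)$-sharp. If $\bar y=0$, we may take $G=tg$, so $\kappa=2t/\eta$.

The function $-H$ is a narrow valley. Its steep walls undo motion across the valley, which lets a small bias along the valley accumulate.

**Theorem 2.** Consider two zones and i.i.d. regular noise that is not isotropic. Then DP-PS diverges on an instance of the form (6).

*Proof:* See Appendices B and C. ∎

**Corollary 1.** Consider two zones and i.i.d. regular noise.

(i) DP-PS converges with probability 1 on every instance if and only if the noise is isotropic.

(ii) If the two zones draw their noise independently, this holds if and only if both use the same Gaussian law $\mathcal N(b,\sigma^2I_m)$.

*Proof:* Part (i) combines Theorems 1 and 2. For (ii), the stated Gaussian noise is isotropic. Conversely, let $\varphi_1,\varphi_2$ be the characteristic functions of the two zones' noise. Isotropy means that $\varphi_1(a)\varphi_2(a')$ depends only on $a+a'$ and $\|a-a'\|$.

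Comparing $(a,0)$ with $(0,a)$ gives $\varphi_1=\varphi_2$. Comparing $(a,a')$ with $(a+a',0)$ for $a\perp a'$ gives $\varphi_1(a+a')=\varphi_1(a)\varphi_1(a')$. So a zone's noise has independent coordinates in every orthonormal basis. The Kac–Bernstein theorem [16] states that independent $X,Y$ with $X+Y$ independent of $X-Y$ are Gaussian with equal variances. Applying it to each pair of coordinates finishes the proof. ∎

**Remark 1.** Two distinct translates of a Gaussian law have an unbounded likelihood ratio. Hence, among regular additive mechanisms, one cannot combine pure $\bar\epsilon$-DP of the messages, independence between zones, and convergence of Rule 2 on all instances. If the zones can draw their noise jointly, the density proportional to $\exp(-\bar\epsilon\|\xi\|/\Delta)$ is isotropic and gives $\bar\epsilon$-DP for Euclidean sensitivity $\Delta$ [17].

### 3) Laplace Noise

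Let the entries of $\xi$ be independent centered Laplace variables with variances $\sigma_i^2>0$. Define

$$\Sigma=\sum_i\sigma_i^2,\qquad n=\frac{\Sigma}{\sigma_{\max}^2},\qquad \theta=\frac{\sigma_{\max}^2-\sigma_{\min}^2}{\Sigma}+\frac1{n^2}.$$

Changing TPL multiplies all variances by one factor, so it leaves $\theta$ unchanged. The next lemma shows that $\theta$ controls the bias.

**Lemma 2.** Let $n\ge50$ and $M=\|y\|^2+\Sigma$. Then $M^{-j}\le N_j(y)\le CM^{-j}$ for $1\le j\le12$. Moreover, $F_i(y)=a_iy_i$ with

$$a_i=N_1-2\sigma_i^2N_2+\frac{\sigma_i^4}{M^3}\Big(20-\frac{24y_i^2}{M}+o(1)\Big).\tag{7}$$

The term $o(1)$ is bounded by an absolute constant and tends to zero as $n\to\infty$, uniformly in $i$, $y$, and the variances. Consequently, with $\bar a=N_1-2\sigma_{\max}^2N_2$,

$$\|F(y)-\bar ay\|\le C\theta\,\Sigma\,\|y\|/M^2.\tag{8}$$

*Proof:* See Appendix D. ∎

**Theorem 3.** There are absolute constants $c_*,C_*>0$ such that the following hold.

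(i) Consider a sharp instance with any number of zones. Suppose that each $\xi^k$ is conditionally Laplace as above, with $\theta\le c_*/\kappa$ and $\Sigma\le\bar\Sigma$. Then (5) holds with $\gamma=1/(2G^2+2\bar\Sigma)$, so $\mathbb ED_k^2$ converges to zero linearly.

(ii) Consider two zones and i.i.d. Laplace noise with $\theta\le c_*$, where the two entries of each consensus variable have the same variance. Then DP-PS diverges on an instance with $\kappa\le C_*/\theta$.

*Proof:* See Appendix E. ∎

In the setting of (ii), the smallest condition number that permits divergence thus has order $1/\theta$. This order is $d^2$ when all scales are equal. It drops to $d$ when, for example, the scale of a single consensus variable is doubled.

**Remark 2 (Instances).** The counterexamples are linear programs of the form (1), and we do not claim that they come from a physical network. They are compatible with the noise calibration in [1]. If a change in the demand vector translates the feasible set of $y_z$ by the same vector, each sensitivity is a fixed fraction of one nominal demand. Any constant Laplace scales arise in this way.

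**Remark 3 (Bounded duals).** The analysis in [1] additionally assumes a compact dual domain. Theorems 1 and 3(i) hold with projection onto any closed convex subset of $\Lambda$, because (4) does. Now restrict (6) to a box that has $e,w$ among its axes and $0,-e$ in its interior. The event $\delta_k\to0$ still has probability zero. Indeed, on that event $(s,u)$ is eventually never clipped, while Appendix B gives divergence from almost every starting state. We make no claim about the best iterate in this case.

## V. Conclusion

We characterized the regular noise laws for which DP-PS with the Polyak step converges on every two-zone instance. Isotropic noise of any size only slows the algorithm, and any other regular noise can make it diverge. For Laplace noise we located the onset of divergence up to absolute constants, which we have not optimized.

Two limitations remain. First, (3) uses the exact gap, as in [1], and our results give no privacy guarantee for that quantity. Second, the experiments in [1] use the deflected Rule 3, which reduces to Rule 2 when its deflection parameter is zero. We leave positive deflection open.

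## Appendix A: Proof of Theorem 1

If $\delta_k=0$, the iterate does not move. Otherwise $y=y^k$ has $Py\ne0$ by (4). For each map $O$ in Definition 2, we have $F(Oy)=OF(y)$ and $N_1(Oy)=N_1(y)$. Taking maps that fix $y$ shows that $PF(y)=aPy$ for a scalar $a$.

Let $\mathcal B$ be the ball in $y+\Lambda$ with center $(I-P)y$ and radius $\|Py\|$. Both $a$ and $N_1$ are constant on $\partial\mathcal B$. For almost every $\xi$ we have $(I-P)(y+\xi)\ne0$, so $v=y'+\xi$ never vanishes for $y'\in\mathcal B$. Differentiation along $\Lambda$ gives

$$\operatorname{div}\frac{Pv}{\|v\|^2}=\frac m{\|v\|^2}-\frac{2\|Pv\|^2}{\|v\|^4}\ge\frac{m-2}{\|v\|^2},\qquad \nabla^2\frac1{\|v\|^2}=-\frac{2m}{\|v\|^4}+\frac{8\|Pv\|^2}{\|v\|^6}\le0,$$

where $\nabla^2$ is the Laplacian. By the second inequality, the average of $\|v\|^{-2}$ over $\mathcal B$ is at least its average over $\partial\mathcal B$. The divergence theorem therefore yields

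$$\operatorname*{avg}_{y'\in\partial\mathcal B}\Big\langle\frac{Py'}{\|Py\|},\frac v{\|v\|^2}\Big\rangle\ \ge\ \frac{m-2}{m}\,\|Py\|\operatorname*{avg}_{y'\in\partial\mathcal B}\frac1{\|v\|^2}.$$

Taking expectations gives $a\ge(1-2/m)N_1(y)$. Since $p\in\Lambda$, (4) implies

$$\mathbb E_k\|\lambda^{k+1}-\lambda^\star\|^2\le\|\lambda^k-\lambda^\star\|^2-(1-4/m)N_1(y)\delta_k^2$$

for every $\lambda^\star\in\Lambda^\star$. Choosing the nearest maximizer proves (5).

By supermartingale convergence, with probability 1 the distance $\|\lambda^k-\lambda^\star\|$ converges for all $\lambda^\star$ in a countable dense subset of $\Lambda^\star$, and hence for all $\lambda^\star\in\Lambda^\star$. The iterates are thus bounded. Any cluster point is a maximizer because $\delta_k\to0$, and the distance to that point must converge to zero. ∎

## Appendix B: A Criterion for Divergence

Consider (6) with i.i.d. regular noise. Initially $(s,u)=(1,0)$, and each later state has a density. So with probability 1, at every iteration $s\ne0$, the gap $\delta$ is positive, and exactly one affine piece is active. Put $r=|u|/|s|$. Comparing the pieces and using $t\ge2$ gives three cases.

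| Active piece | Supergradient | Consequences |
|---|---|---|
| front floor, $u+\eta s$ | $y^+$ | $s>0$, $r\le\eta$, $\delta/\lvert s\rvert\in[\frac23g\eta,\,2g\eta]$ |
| rear floor, $-u-\eta's$ | $y^-$ | $s<0$, $r\le\eta'$, $\delta/\lvert s\rvert\in[\frac23g\eta',\,2g\eta']$ |
| wall, $\pm tu$ | $\bar y\mp tgw$ | $r\ge\eta/(t+1)$, $\delta=tg\lvert u\rvert$ |

Denote the next state by $(s',u')$, and write

$$s'=s(1+A),\qquad A=\frac\delta s\langle e,V\rangle,\qquad R=\frac{|u'|}{|s|},\qquad \ell=\log^-|1+A|.$$

On a wall, put $\Omega=tgV\pm w$. Direct computation gives

$$s'=s+|u|\langle e,\Omega\rangle,\qquad u'=|u|\langle w,\Omega\rangle,\qquad \|\Omega\|=\frac{\|\bar y+\xi\|}{\|v\|}.\tag{9}$$

**Lemma 3.** Uniformly over the states and the parameters of (6), $\mathbb E\ell^2$ is bounded by an absolute constant for centered log-concave noise. For regular noise it is bounded by a constant depending only on $\rho$.

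*Proof:* We have $1+A=Q/\|v\|^2$, where $Q=\|v\|^2+(\delta/s)\langle e,v\rangle$ is quadratic in $\xi$. For centered noise, let $M=\mathbb E\|v\|^2\ge g^2$. The table gives $|(\delta/s)\langle e,y\rangle|\le g^2/2$, so $\mathbb EQ\ge M/2$.

For a quadratic polynomial of a log-concave vector, the Carbery–Wright inequality [18, Thm. 8] states that $\mathbb P(|Q|\le\tau\,\mathbb E|Q|)\le C\sqrt\tau$ for all $\tau>0$. Thus $\log^-(|Q|/M)$ has a bounded second moment. So does $\log^+(\|v\|^2/M)$, because $(\log^+x)^2\le x$. Their sum bounds $\ell$.

A regular density is at most a constant times the multivariate Cauchy density, which is a mixture of centered Gaussian densities. Applying the first bound to each component proves the second claim. ∎

Assume that $\beta:=g\langle e,F(\bar y-gw)\rangle>0$. We choose constants in the following order.

1. Take $C_0\ge1$, independent of $\eta,\eta',t$, such that $\mathbb E\ell^2\le C_0^2$ at every state and $\|gV\|_4\le C_0$ for every $y$. This is possible by Lemma 3 and because the density is bounded and $d>4$.
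2. Make one of two choices. The *general* choice is $\eta'=1/2$ and $B=15C_0^2/p_0$, where $p_0>0$ is the probability that $g\langle e,V\rangle>3$ at $y=y^-$. The *symmetric* choice is $\eta'=\eta$ and $B=0$. It is allowed if $\bar y=0$ and $-\xi$ has the law of $\xi$.
3. Put $C_1=2+B+12C_0$, $\eta=\beta/(24C_1C_0^2)$, and $\omega=\exp(-C_1-9)$. Since $\beta\le C_0$, we have $\eta\le1/2$.

**Lemma 4.** With these constants, DP-PS diverges if both walls satisfy

$$\|\Omega\|_4\le\omega,\qquad |\mathbb E\langle e,\Omega\rangle|\le\omega\eta.\tag{10}$$

*Proof:* Define

$$\psi(r)=\log(1+\eta r+r^2),\qquad L=\log|s|-\psi(r)-B\,\mathbb 1\{s<0\}.$$

With $J=\mathbb 1\{|A|>1/2\}$, we have

$$\log|1+A|\ge\max\{-\ell,\ A-2A^2-\ell J\},\qquad \psi\big(R/|1+A|\big)\le\psi(2R)+2\ell J.$$

The sign of $s$ changes exactly when $A<-1$. Hence the increment of $L$ is at least $\psi(r)-\psi(2R)+X$, where $X$ may be any of

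$$X_1=A-(2+B)A^2-3\ell J,\qquad X_2=-3\ell-B,\qquad X_3=-3\ell+B\,\mathbb 1\{A<-1\}.$$

The choice $X_3$ requires $s<0$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E\ell J\le4C_0\|A\|_4^2$. Therefore

$$\mathbb EX_1\ge\mathbb EA-C_1\|A\|_4^2,\qquad \mathbb EX_2\ge-C_1.\tag{11}$$

In each case we now find a lower bound $\Xi$ on the increment that has positive mean.

*Front floor.* Take $\Xi=X_1-\psi(2R)$. The identity

$$\Big\|\frac v{\|v\|^2}-\frac{v'}{\|v'\|^2}\Big\|=\frac{\|v-v'\|}{\|v\|\,\|v'\|}$$

gives $g\langle e,F(y^+)\rangle\ge\beta-C_0^2\eta>0$. Also $\|A\|_4\le2C_0\eta$ and $\|R\|_4\le3C_0\eta$, so $\mathbb E\psi(2R)\le2\eta\,\mathbb ER+4\,\mathbb ER^2\le42C_0^2\eta^2$. Since $C_1\ge14$,

$$\mathbb E\Xi\ge\tfrac23\eta\beta-(43+4C_1)C_0^2\eta^2\ge\tfrac23\eta\beta-8C_1C_0^2\eta^2=\tfrac13\eta\beta.$$

*Rear floor.* Under the symmetric choice, this is the mirror image of the front floor. Under the general choice, take $\Xi=X_3-\psi(2R)$. Here $\delta/|s|\in[g/3,g]$, so $\mathbb P(A<-1)\ge p_0$ and $\|R\|_4\le\frac32C_0$. Thus

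$$\mathbb E\Xi\ge Bp_0-3C_0-11C_0^2\ge1.$$

*Walls.* Put $q=\eta r+r^2$ and $\Upsilon=\omega+2\|\Omega\|+4\|\Omega\|^2$, so that $\mathbb E\Upsilon\le7\omega$. By (9), both $|A|$ and $R$ are at most $r\|\Omega\|$. In particular, $\psi(2R)\le\log(1+q\Upsilon)$. Take

$$\Xi=\log\frac{1+q}{1+q\Upsilon}+X,$$

with $X=X_1$ if $\omega q\le1$ and $X=X_2$ otherwise. By Jensen's inequality, the first term has mean at least

$$\log\frac{1+q}{1+7\omega q}\ \ge\ \Big(\log\frac1\omega-7\Big)\min\{\omega q,1\}=(C_1+2)\min\{\omega q,1\}.$$

For $\omega q\le1$, this inequality follows from $\log(1+q)\ge\omega q\log(1+1/\omega)$. For larger $q$, it follows because the left side is increasing.

By (10), $|\mathbb EA|\le\omega q$ and $\|A\|_4^2\le\omega q$. So (11) gives $\mathbb EX\ge-(C_1+1)\min\{\omega q,1\}$, and

$$\mathbb E\Xi\ge\min\{\omega q,1\}\ge\omega\eta^2/(t+1).$$

*Conclusion.* In all cases $\mathbb E\Xi^2$ is bounded uniformly over states. On the floors this follows from the bounds on $\mathbb E\ell^2$, $\|A\|_4$, and $\|R\|_4$. On the walls, $\|A\|_4\le1$ whenever $X_1$ is used, and the logarithmic term has absolute value at most $|\log\Upsilon|\le\log(1/\omega)+\Upsilon$.

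The strong law for martingale differences with bounded variances now gives $\liminf_kL_k/k>0$ with probability 1. Since $\delta_k\ge(g\eta/2)|s_k|\ge(g\eta/2)\exp(L_k)$, the gap grows exponentially. Every $\delta_k$ is positive, so $\inf_k\delta_k>0$. ∎

## Appendix C: Proof of Theorem 2

First, we find $\bar y,g,e,w$ with $\beta>0$. The function $U(y)=\mathbb E\log\|y+\xi\|$ is finite and continuously differentiable, with $\nabla U=F$. Suppose that no choice gives $\beta>0$. Replacing $e$ by $-e$ shows that $\beta$ always vanishes. Then $U$ is constant on each sphere $\{\bar y-gw:w\in\Lambda,\ \|w\|=1\}$, so $U\circ O=U$ for every map $O$ in Definition 2.

Let $\nu=\rho-\rho\circ O$. Then $\int\nu=0$ and $\int\log\|y+\xi\|\,\nu(\xi)\,d\xi=0$ for all $y$. Using $\log x=\int_0^\infty[\exp(-\tau)-\exp(-\tau x)]\,d\tau/\tau$, we obtain

$$0=-\iint\log\|\xi-\xi'\|^2\,\nu(\xi)\nu(\xi')\,d\xi\,d\xi'=\int_0^\infty\!\!\iint\exp(-\tau\|\xi-\xi'\|^2)\,\nu(\xi)\nu(\xi')\,d\xi\,d\xi'\,\frac{d\tau}\tau.$$

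Fubini's theorem applies because regularity makes the logarithm absolutely integrable. Gaussian kernels are strictly positive definite, so $\nu=0$ almost everywhere. Thus the noise is isotropic, a contradiction.

Second, we fix the constants of Appendix B by the general choice. None of them depends on $t$. By Lemma 4, it suffices to show that $\mathbb E\|\Omega\|^4\to0$ as $t\to\infty$.

On $\{\|v\|\ge tg/2\}$, (9) gives $\|\Omega\|\le3$, and $\Omega\to0$ for each fixed $\xi$. Dominated convergence handles this part. On the complement, $\|\Omega\|\le2tg/\|v\|$ and $\rho(\xi)=O(t^{-d-1})$. This part contributes

$$O(t^{4-d-1})\int_{\|v\|<tg/2}\|v\|^{-4}\,dv=O(1/t).\qquad∎$$

## Appendix D: Proof of Lemma 2

Let $S=\|v\|^2$. Then $\mathbb ES=M$ and

$$\operatorname{Var}S=\sum_i(4y_i^2\sigma_i^2+5\sigma_i^4)\le5M^2/n.\tag{12}$$

*Negative moments.* Jensen's inequality gives $N_j\ge M^{-j}$. The density of $v_i$ is at most $1/(\sqrt2\sigma_i)$. Comparison with the centered uniform law of that density gives

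$$\mathbb E\exp(-\tau v_i^2)\le\int_0^1\exp(-\tau\sigma_i^2x^2/2)\,dx\le\int_0^1\Big(1+\frac{\tau\sigma_i^2x^2}3\Big)^{-3/2}dx=\Big(1+\frac{\tau\sigma_i^2}3\Big)^{-1/2}.$$

By concavity of the logarithm,

$$\mathbb E\exp(-\tau S)\le(1+\tau\sigma_{\max}^2/3)^{-n/2}\le(1+\tau\Sigma/150)^{-25}.$$

Integration against $\tau^{23}d\tau$ gives $\mathbb ES^{-24}\le C\Sigma^{-24}$, and hence $N_{12}\le C\Sigma^{-12}$. Minkowski's inequality gives $\mathbb E\|\xi\|^{48}\le C\Sigma^{24}$. For $y\ne0$ it follows that

$$N_{12}\le(2/\|y\|)^{24}+(\mathbb ES^{-24})^{1/2}\,\mathbb P(\|\xi\|>\|y\|/2)^{1/2}\le C\|y\|^{-24}.$$

Thus $N_{12}\le CM^{-12}$, and Hölder's inequality covers smaller $j$.

*An exact formula.* Write $\xi_i=\sqrt W Z$, where $W$ is exponential with mean $\sigma_i^2$ and $Z$ is an independent standard Gaussian. Gaussian integration by parts gives

$$\mathbb E[v_i\exp(-\tau S)\mid W]=\frac{y_i}{1+2\tau W}\,\mathbb E[\exp(-\tau S)\mid W].$$

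Let $T=2WE$, with $E$ an independent standard exponential variable. Then $\mathbb E[\exp(-\tau T)\mid W]=(1+2\tau W)^{-1}$. Integration over $\tau>0$ gives $F_i(y)=a_iy_i$, where

$$a_i=\mathbb E\frac1{S+T}=N_1-\mathbb E\frac T{S^2}+\mathbb E\frac{T^2}{S^2(S+T)}.\tag{13}$$

*Expansion.* The variable $T/\sigma_i^2$ has a fixed law with all moments finite and second moment 16. By (12), $S/M\to1$ and $T/M\to0$ in probability as $n\to\infty$, uniformly in the other parameters. The last integrand in (13), multiplied by $M^3/\sigma_i^4$, is bounded in $L^2$ by Hölder's inequality and the bound on $N_{12}$. By uniform integrability, the last term is $(16+o(1))\sigma_i^4/M^3$.

For the middle term, we use $\mathbb E[Wh(W)]=\sigma_i^2\,\mathbb Eh(W+W')$ for $h\ge0$, where $W'$ is an independent copy of $W$. Let $\zeta$ be an independent copy of $\xi_i$, and let $S_\tau$ be $S$ with $v_i$ replaced by $v_i+\tau\zeta$. Then $\mathbb E[T/S^2]=2\sigma_i^2\,\mathbb ES_1^{-2}$. In Taylor's formula the linear term has mean zero, so

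$$\mathbb ES_1^{-2}=N_2+\int_0^1(1-\tau)\,\mathbb E\Big[\zeta^2\Big(\frac{24(v_i+\tau\zeta)^2}{S_\tau^4}-\frac4{S_\tau^3}\Big)\Big]d\tau.$$

We have $M\le2(1+\zeta^2/\Sigma)\,\mathbb E[S_\tau\mid\zeta]$. Applying the negative moment bound conditionally on $\zeta$ therefore gives $\mathbb E(M/S_\tau)^{12}\le C$. The integrand in brackets has absolute value at most $28\zeta^2S_\tau^{-3}$, so after multiplication by $M^3/\sigma_i^2$ it is bounded in $L^2$. Moreover, $S_\tau/M\to1$ and $((v_i+\tau\zeta)^2-y_i^2)/M\to0$ in probability, uniformly. Hence

$$\mathbb E\frac T{S^2}=2\sigma_i^2N_2+\frac{\sigma_i^4}{M^3}\Big(\frac{24y_i^2}M-4+o(1)\Big).$$

Substitution into (13) proves (7). Finally,

$$|a_i-\bar a|\le C(\sigma_{\max}^2-\sigma_{\min}^2)M^{-2}+C\sigma_{\max}^4M^{-3}\le C\theta\Sigma/M^2,$$

which proves (8). ∎

## Appendix E: Proof of Theorem 3

Since $\theta\ge n^{-2}$ and $\kappa\ge1$, a small $c_*$ makes $n$ as large as needed in both parts.

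*Part (i).* Apply Lemma 2 at $y^k$. For large $n$,

$$2\bar a-N_1=N_1-4\sigma_{\max}^2N_2\ge(1-C/n)/M>0,$$

and in particular $\bar a>0$. Take the nearest maximizer in (4), so that $\|p\|\le\delta_k/\mu$. Using (8) and $\Sigma\le M$, we obtain

$$\mathbb E_kD_{k+1}^2\le D_k^2-(2\bar a-N_1)\delta_k^2+\frac{C\theta G\|p\|\delta_k}M\le D_k^2-\Big(1-\frac Cn-C\theta\kappa\Big)\frac{\delta_k^2}M.$$

For small $c_*$ the factor in parentheses is at least $1/2$. Since $M\le G^2+\bar\Sigma$, this proves (5).

*Part (ii).* Choose distinct consensus variables $i$ and $j$ with the largest and the smallest variance, respectively. Let $\iota_i,\iota_j\in\Lambda$ be unit vectors supported on their entries. Set

$$\bar y=0,\qquad g=\sqrt\Sigma,\qquad w=\frac{4\iota_i+3\iota_j}5,\qquad e=\frac{3\iota_i-4\iota_j}5.$$

At $y=-gw$ we have $M=2\Sigma$. The squared entries of $y$, divided by $M$, equal $0.16$ for variable $i$ and $0.09$ for variable $j$. By symmetry in (13), the two entries of each variable share one coefficient, which we call $a_i$ or $a_j$. Hence $\beta=\frac{12}{25}\Sigma(a_j-a_i)$.

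Put $h=\sigma_{\max}^2-\sigma_{\min}^2$, and note that $\sigma_{\max}^4-\sigma_{\min}^4\le Mh/n$. For large $n$, (7) gives

$$a_j-a_i\ge\frac{2h}{M^2}+\frac{(1.68-o(1))\sigma_{\max}^4-18(\sigma_{\max}^4-\sigma_{\min}^4)}{M^3}\ge\frac h{M^2}+\frac{\sigma_{\max}^4}{M^3}\ge\frac\theta{8\Sigma}.$$

Thus $\beta\ge0.06\,\theta$.

We use the symmetric choice in Appendix B. Laplace noise is log-concave, so Lemmas 2 and 3 allow an absolute $C_0$. Then $C_1$ and $\omega$ are absolute, and $\eta\ge\theta/C$.

On either wall, $M=(t^2+1)\Sigma$ and $\langle e,y\rangle=0$. By (9), Lemma 2, and (8),

$$\mathbb E\|\Omega\|^4\le(\mathbb E\|\xi\|^8)^{1/2}N_4^{1/2}\le C/t^4,\qquad |\mathbb E\langle e,\Omega\rangle|=tg\,|\langle e,F(y)\rangle|\le C\theta/t^2.$$

So (10) holds for a sufficiently large absolute constant $t$. By Lemma 4, DP-PS diverges on this instance, whose condition number is $\kappa=2t/\eta\le C_*/\theta$. ∎
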